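# Nearly Tight Differentially Private Optimization via Any Exact Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing a low-sensitivity objective over a set $\mathcal F\subseteq\{0,1\}^N$ under differential privacy. The exponential mechanism achieves error $O(\log|\mathcal F|/\varepsilon)$, but it must sample from a Gibbs distribution. We show that being able to optimize is enough. Given a non-private algorithm for the optimal value of the objective plus a linear term, we construct a polynomial-time $(\varepsilon,\delta)$-private algorithm with the same error, up to a factor $O(\log^3 N\sqrt{\log(1/\delta)})$. Earlier general reductions had error polynomial in $N$. For approximate privacy and up to logarithmic factors, this answers a question left open by Neel, Roth and Wu.

Consequently, every 0/1 linear optimization problem that is solvable in polynomial time has a polynomial-time private algorithm whose error is optimal for that problem up to polylogarithmic factors. The guarantee improves on inputs with few near-optimal solutions, and it extends to continuous non-convex domains. The algorithm consists of $O(\log^2N)$ applications of the Gaussian mechanism, which repeatedly double the lead of one near-optimal solution over the others.

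## 1 Introduction

Given a public set of solutions $\mathcal F\subseteq\{0,1\}^N$ and an objective $q_D:\mathcal F\to\mathbb R$ that depends on a sensitive input $D$, we want to release a solution whose value is close to $\mathrm{OPT}=\max_{x}q_D(x)$. We require $(\varepsilon,\delta)$-differential privacy [DMNS06]. The objective is assumed to have *sensitivity one*, meaning that $|q_D(x)-q_{D'}(x)|\le1$ for all $x$ and all adjacent $D,D'$. Matching, constraint satisfaction and empirical risk minimization all have this form. We write
$$\operatorname{loss}(x)=\mathrm{OPT}-q_D(x),$$
and assume throughout that $N\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

If running time is ignored, one can use the exponential mechanism [MT07]. It samples $x$ with probability proportional to $e^{\varepsilon q_D(x)/2}$ and has loss $O(\log|\mathcal F|/\varepsilon)$. This bound depends on neither the ambient dimension $N$ nor the size of the input. However, an optimization algorithm does not in general supply a sampler. For example, a maximum-weight independent set of a bipartite graph can be found by one minimum cut, while sampling its independent sets amounts to the approximate counting problem #BIS [DGGJ04]. Efficient private algorithms have therefore mostly been designed one problem at a time [GLM+10, HK12, KT13, HR13, HP14, EKK+26, LM26].

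Two recent works motivate ours. For PCA, d'Orsi and Novikov [dN25] compute the non-private optimizer, add Gaussian noise to it, and project back onto the feasible set. This simple procedure is accurate when the input has low coherence and a spectral gap, because these conditions make the optimizer stable. Chen, Sridharan and Steurer [CSS26] ask when efficient purely private algorithms can pay for the intrinsic rather than the ambient dimension, and achieve this for several structured problems by sketching convex relaxations. One would like to know whether any gap or special structure is needed. Is every problem that is easy without privacy also easy with privacy, at the error of the exponential mechanism?

We formalize "easy" by access to a solver that accepts linear perturbations of the objective.

**Definition 1.1 (Value oracle).** A value oracle for $q_D$ receives $y\in\mathbb R^N$ and returns the number $\max_{x\in\mathcal F}\{q_D(x)+\langle y,x\rangle\}$.

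When $q_D$ is linear, this is just the non-private problem with different weights. The basic result in this model is due to Neel, Roth and Wu, who state it for counting objectives.

**Theorem 1.2 ([NRW19]).** *Maximizing $q_D(x)+\langle y,x\rangle$ for a suitably scaled Laplace vector $y$ is $\varepsilon$-differentially private, and has loss $O(N^2\log N/\varepsilon)$ with probability $0.99$.*

For approximate privacy the exponent drops to $3/2$. Such a bound is stated in [NRW19], and it also follows by fixing the coordinates one at a time and using advanced composition. See [NRVW20, BBD+24] for related reductions. For linear objectives, log-concave sampling over the convex hull of $\mathcal F$ gives loss $O(N/\varepsilon)$ [BST14].

These bounds fall short in two ways. First, they scale with $N$, which can be far larger than $\log|\mathcal F|$. A family of sets of size $k$ has $\log|\mathcal F|\le k\log N$. Second, for general objectives they lose a factor $\sqrt N$ even when $\mathcal F$ is the whole cube. Neel, Roth and Wu work out what a private optimizer as accurate as the exponential mechanism would yield. They leave open whether one can be built from an exact non-private optimizer [NRW19, Section 4].

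We show that it can, up to logarithmic factors.

### 1.1 Main result

For $\eta>0$, let
$$Z_\eta=\sum_{x\in\mathcal F}e^{-\eta\operatorname{loss}(x)}.$$
This is a soft count of the near-optimal solutions, and $1\le Z_\eta\le|\mathcal F|$.

**Theorem 1.3 (Private optimization from an exact solver).** *Let $\mathcal F\subseteq\{0,1\}^N$ be nonempty and let $q_D$ have sensitivity one. There is an $(\varepsilon,\delta)$-differentially private algorithm that runs in time $\operatorname{poly}(N)$ given a value oracle and, with probability $0.99$, returns $\hat x\in\mathcal F$ with*
$$\operatorname{loss}(\hat x)\le\frac{\log Z_\eta+1/N}{\eta},\qquad\text{where}\quad\eta=\frac{c\,\varepsilon}{\log^3N\,\sqrt{\log(1/\delta)}}$$
*and $c>0$ is an absolute constant. In particular,*
$$\operatorname{loss}(\hat x)\le O\left(\frac{\log|\mathcal F|}{\varepsilon}\cdot\log^3N\,\sqrt{\log(1/\delta)}\right).$$

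The theorem makes no assumption of linearity, convexity or stability. It has three further features.

First, it matches the usual guarantee of the exponential mechanism input by input. By Jensen's inequality, sampling proportionally to $e^{2\eta q_D}$ has expected loss at most $\eta^{-1}\log Z_\eta$, which is essentially the bound above. For instance, if $\operatorname{loss}(x)\ge(3\log N/\eta)\|x-x_0\|_1$ for an optimizer $x_0$ and all $x$, then the algorithm returns $x_0$ itself with probability $0.99$.

Second, the algorithm needs no information about $\mathcal F$ other than $N$. The number of oracle calls does not depend on $\varepsilon$, $\delta$ or the magnitude of the objective.

Third, privacy uses only the fact that the oracle's answers have sensitivity one. The oracle may therefore be replaced by the value of any relaxation with this property. The result is private on all inputs, and accurate on those for which the relaxation is exact under all linear perturbations.

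### 1.2 Combinatorial optimization and learning

For linear objectives, Theorem 1.3 is nearly optimal for each feasible set separately.

**Corollary 1.4 (Linear optimization).** *Suppose linear functions can be maximized over $\mathcal F\subseteq\{0,1\}^N$ in polynomial time. Consider the objective $\langle w,x\rangle$, where $w$ and $w'$ are adjacent if $\|w-w'\|_1\le1$.*

1. *There is a polynomial-time $(\varepsilon,\delta)$-private algorithm with loss $O(\varepsilon^{-1}\log|\mathcal F|\log^3N\sqrt{\log(1/\delta)})$ with probability $0.99$. It remains private under the broader adjacency $\max_{x\in\mathcal F}|\langle w-w',x\rangle|\le1$.*
2. *Let $\delta\le\varepsilon/30$. If an $(\varepsilon,\delta)$-private algorithm, efficient or not, has loss at most $E$ with probability $0.99$ on every input, then $E=\Omega\big(\log|\mathcal F|/(\varepsilon\log N)\big)$.*

When feasible sets have at most $k$ elements, the loss is $\tilde O(k/\varepsilon)$, where $\tilde O$ hides logarithmic factors. This covers matchings in general graphs, matroid intersection and cliques in perfect graphs, all of which have polynomial-time solvers [Sch03]. For matchings on $n$ vertices, the broader adjacency lets all the edge weights at one vertex change by one. We then obtain loss $\tilde O(n/\varepsilon)$, whereas Gaussian perturbation of the weights gives $\tilde O(n^{3/2}/\varepsilon)$.

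The second application is to the setting of [NRW19]. A *separator set* for a class $\mathcal H$ of Boolean functions is a set of points on which no two members of $\mathcal H$ agree everywhere. The domain itself may be much larger.

**Corollary 1.5 (Learning).** *Suppose $\mathcal H$ has a known separator set of size $N$. There is a proper $(\varepsilon,\delta)$-private agnostic learner that makes $\operatorname{poly}(N)$ calls to a weighted empirical risk minimizer. It achieves excess error $\gamma$ with probability $0.98$ from*
$$O\left(\frac{\log|\mathcal H|}{\gamma^2}+\frac{\log|\mathcal H|}{\gamma\varepsilon}\cdot\log^3N\sqrt{\log(1/\delta)}\right)$$
*examples.*

The size of the separator set, which enters the sample bounds of [NRW19] polynomially, now enters only through its logarithm.

### 1.3 Continuous domains

On the cube, $\|x\|^2$ is a linear function of $x$. On a general compact domain we let the oracle also subtract a multiple of $\|x\|^2$, which changes nothing if the domain lies on a sphere. Theorem 5.1 shows that the same algorithm then locates a near-optimal point. The role of $\log Z_\eta$ is played by a Gaussian notion of dimension, which is $O(nr)$ for any set of $n\times n$ matrices of rank at most $r$.

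For example, consider the rank-$r$ projectors $P$ of coherence at most $\mu$, that is, with entries at most $r\mu/n$ in absolute value. Changing one entry of $M$ by one changes $\langle M,P\rangle$ by at most $r\mu/n$. The loss is therefore $\tilde O(\mu r^2/\varepsilon)$, with no gap assumption. This constrained problem includes Max-Cut, so its oracle is not efficient in general, and the example does not supersede the polynomial-time PCA bound of [dN25].

### 1.4 Organization

Section 2 explains the ideas, Section 3 lists open problems, and Section 4 fixes notation. Section 5 proves the general theorem. Section 6 derives Theorem 1.3 and its corollaries. Two elementary facts are proved in Appendix A.

## 2 Techniques

This section is informal. Rescale $\mathcal F$ to lie in the unit ball, write $d=\log|\mathcal F|$, and treat the privacy parameters as constants.

**Stability without a gap.** Gaussian noise of variance somewhat below $1/d$ per coordinate can be mostly removed by projecting onto $\mathcal F$. The approach of [dN25] would therefore succeed if the optimizer had $\ell_2$ sensitivity about $1/\sqrt d$. In general it can jump by the diameter of $\mathcal F$.

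Its average under a random perturbation is much more stable. Let $V(y)$ be the value oracle and let $g$ be a standard Gaussian vector. The mean optimizer under the perturbation $y+\sqrt\tau g$ equals
$$\bar z=\frac1{\sqrt\tau}\,\mathbb E\big[V(y+\sqrt\tau g)\,g\big].$$
This formula is standard in the study of perturbed optimizers [ALST14, BBT+20]. Since $V$ changes by at most one between adjacent inputs, $\bar z$ has sensitivity $O(1/\sqrt\tau)$ in every dimension. Taking $\tau\approx d$ gives the stability we need and perturbs the objective by only $\sqrt{\tau d}\approx d$.

The difficulty is that $\bar z$ is not a solution. If many distant solutions are tied, their mean may say nothing about any of them.

**Breaking ties.** One can first isolate a winner by adding a fixed random linear term, which we call a *tilt*. A Gaussian tilt followed by output perturbation is the approach of Block et al. [BBD+24], and it is the earlier algorithm closest to ours.

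To see its cost, take $e^d$ nearly orthogonal solutions of equal value. A tilt of variance $v$ perturbs the objective by $\sqrt{vd}$ and gives the winner a lead of about $\sqrt{v/d}$. We can afford only $v\approx d$, which yields a constant lead. Averaging at variance $\tau$ then raises the best competitor by about $\tau$, so the winner survives only for constant $\tau$. A tilt strong enough to allow $\tau\approx d$ would cost a higher power of $d$.

**Doubling the lead.** Our main idea is that a constant lead is enough to start from. Suppose the winner leads by about $\tau$. Then the mean optimizer $\bar z$ at variance $\tau$ is close to the winner. We add it to the tilt:
$$y\leftarrow y+\tau\bar z+\mathcal N(0,\tau I).\tag{2.1}$$
This increases the winner's lead over distant solutions by about $\tau$, so the next step can use $2\tau$. The vector $\tau\bar z$ has sensitivity $O(\sqrt\tau)$, which matches the noise. Every step therefore has the same privacy cost, and $\log d$ steps reach $\tau\approx d$.

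The update (2.1) resembles the noisy power method [HR13, HP14]. It also has the form of a step of stochastic localization [Eld13, EMS22], with a perturbed optimizer in place of the Gibbs mean. Our steps are far too long to simulate that process, and we make no claim about the output distribution.

**The analysis.** For an arbitrary $\mathcal F$ there may be no clear winner to follow. We instead view the accumulated terms $\tau\bar z$ as a quadratic penalty around their average, and track how much this penalty lowers the expected optimum. Call this amount the *price* of the penalty. One step at most doubles the price, plus the amount by which the new noise raises the *unpenalized* optimum. After the initial tilt, that amount is linear in the new variance, with a small slope. Hence the price per unit of penalty grows only additively (Lemma 5.7).

One such phase locates a solution only up to a constant fraction of the diameter. We repeat it at geometrically finer scales, as in localization for private convex optimization [FKT20]. The penalty left by one phase limits how much the noise of the next can raise the optimum (Lemma 5.8). The two lemmas bound each other's error terms, and together they prove the theorem.

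## 3 Future work

The exponential mechanism is purely private, while our algorithm satisfies concentrated privacy. We do not know whether a value oracle suffices for loss $\tilde O(\log|\mathcal F|/\varepsilon)$ with $\delta=0$.

Our accuracy proof also uses an exact oracle, because the first steps of a phase rely on very small leads. A version for relaxations with a small integrality gap would cover the constraint satisfaction algorithms of [dN25, CSS26]. Finally, we have not optimized the factor $\log^3N$ or the number of oracle calls, which is a large polynomial.

## 4 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^N$, independent of the other random objects in the expression where it appears. As in [dN25], we work with real arithmetic and exact Gaussian samples.

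From now on $\mathcal X\subset\mathbb R^N$ is a public nonempty compact set, and $q_D:\mathcal X\to\mathbb R$ is continuous with sensitivity one. The value oracle is
$$\mathrm{Val}_D(y,t)=\max_{x\in\mathcal X}\Big\{q_D(x)+\langle y,x\rangle-\tfrac t2\|x\|^2\Big\},\qquad y\in\mathbb R^N,\ t\ge0.$$
Its answers on adjacent inputs differ by at most one.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all events $O$ and all adjacent $D,D'$. It is $\rho$-zCDP if, for every $a>1$, the Rényi divergence of order $a$ between these output distributions is at most $\rho a$.

**Fact 4.1 ([BS16]).** *Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$ sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition and are preserved by post-processing. Every $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private.*

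**Expected maxima.** For a random continuous function $G$ on $\mathcal X$, let
$$\mathsf M[G]=\mathbb E\max_{x\in\mathcal X}G(x).$$
This functional is monotone, subadditive and positively homogeneous. We break ties between maximizers lexicographically. If $X$ maximizes $G$, then evaluating $G+H$ at $X$ gives
$$\mathsf M[G+H]\ge\mathsf M[G]+\mathbb E\,H(X).\tag{4.1}$$
The *noise gain* of $G$ is
$$W_G(v)=\mathsf M\big[G+\sqrt v\,\langle g,\cdot\rangle\big]-\mathsf M[G].$$
It does not change if $\langle g,x\rangle$ is replaced by $\langle g,x-c\rangle$ for an integrable random vector $c$ independent of $g$.

**Fact 4.2.** *The function $W_G$ is nonnegative and nondecreasing. For $0<v_*\le v\le v'\le4v_*$,*
$$W_G(v')-W_G(v)\le\frac{W_G(9v_*)}{2v_*}\,(v'-v).$$

**Definition 4.3 (Dimension).** For $\eta>0$, let
$$\dim_\eta=\sup_{c\in\mathbb R^N,\ s>0}\ \mathsf M\Big[-\eta\operatorname{loss}(x)+\sqrt s\,\langle g,x-c\rangle-\tfrac s2\|x-c\|^2\Big].$$

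This quantity is nonincreasing in $\eta$ and invariant under rescaling $\mathcal X$. Given $v,a>0$, take $s=a^2/v$ and multiply by $v/a$. For every $c$ independent of $g$, this gives
$$\mathsf M\Big[-\lambda\operatorname{loss}(x)+\sqrt v\,\langle g,x-c\rangle-\tfrac a2\|x-c\|^2\Big]\le\frac va\,\dim_\eta\qquad\text{whenever }\lambda\ge\frac va\,\eta.\tag{4.2}$$

**Fact 4.4.** *We always have $0\le\dim_\eta\le N/2$. If $\mathcal X$ is finite, then $\dim_\eta\le\log Z_\eta$. If $\mathcal X$ consists of $n\times n$ matrices of rank at most $r$, then $\dim_\eta=O(nr)$.*

Facts 4.2 and 4.4 are proved in Appendix A.

## 5 Differentially private optimization from a value oracle

We prove the following general form of Theorem 1.3.

**Theorem 5.1.** *Let $\mathcal X$ lie in the unit ball, let $\rho>0$, and let $0<\alpha\le1/2$. There is a $\rho$-zCDP algorithm that uses $\operatorname{poly}(N/\alpha)$ operations and calls to $\mathrm{Val}_D$, and returns $\hat z\in\mathbb R^N$ with the following property. For every input there is a random point $x^*\in\mathcal X$, jointly distributed with $\hat z$, such that*
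$$\mathbb E\operatorname{loss}(x^*)\le\frac{\dim_\eta+\alpha}{\eta}\qquad\text{and}\qquad\mathbb E\|\hat z-x^*\|^2\le\alpha^2.$$
*Here $\eta=c\sqrt\rho/\log^3(N/\alpha)$ for an absolute constant $c>0$. The algorithm remains $\rho$-zCDP if $\mathrm{Val}_D$ is replaced by any function whose values on adjacent inputs differ by at most one at every query.*

The point $x^*$ appears only in the analysis and is not released.

Until Section 5.5, assume that $\mathcal X$ lies in the ball of radius $R\le1$ about the origin. Fix an integer $L\ge5$ and set
$$\theta=\frac{\sqrt\rho}{3L},\qquad\eta=\frac{\theta}{4608L^2},\qquad K=4N^2L2^L,\qquad\zeta=\frac{R^2}{L2^L},\qquad d=\dim_\eta.$$
We use the oracle for the scaled objective $\theta q_D$, namely
$$V(y,t)=\theta\,\mathrm{Val}_D(y/\theta,t/\theta)=\max_{x\in\mathcal X}\Big\{\theta q_D(x)+\langle y,x\rangle-\tfrac t2\|x\|^2\Big\}.$$
It has sensitivity $\theta$.

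### 5.1 Estimating the mean optimizer

> **Algorithm 5.2** (MeanOptimizer)
>
> **Input:** $y\in\mathbb R^N$, $t\ge0$, $\tau>0$. **Output:** $z\in\mathbb R^N$.
>
> 1. Draw independent standard Gaussian vectors $g_1,\dots,g_K$. Let $A$ be the $N\times K$ matrix with these columns.
> 2. If $\|A\|_{\mathrm{op}}>2\sqrt K$, return $0$.
> 3. Return $\displaystyle\frac1{K\sqrt\tau}\sum_{k=1}^K\big(V(y+\sqrt\tau g_k,t)-V(y,t)\big)\,g_k$.

**Lemma 5.3.** *Fix $y$, $t$ and $\tau$.*

1. *For every fixed $A$, the output $z$ has $\ell_2$ sensitivity at most $4\theta/\sqrt\tau$.*
2. *If $X$ is the maximizer in $V(y+\sqrt\tau g,t)$, then $\mathbb E\|z-\mathbb EX\|^2\le\zeta$.*

*Proof.* The test in step 2 does not depend on the input. In step 3, each of the $K$ coefficients changes by at most $2\theta$ between adjacent inputs. So $z$ changes by at most
$$\frac{\|A\|_{\mathrm{op}}\cdot2\theta\sqrt K}{K\sqrt\tau}\le\frac{4\theta}{\sqrt\tau}.$$

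For the second part, $V(\cdot,t)$ is convex and $R$-Lipschitz, and every maximizer is a subgradient. Hence $X=\nabla_yV(y+\sqrt\tau g,t)$ almost surely. By Gaussian integration by parts, the vector
$$\tau^{-1/2}\big(V(y+\sqrt\tau g,t)-V(y,t)\big)\,g$$
has mean $\mathbb EX$. Its second moment is at most $R^2\,\mathbb E\|g\|^4\le3R^2N^2$. The average in step 3 therefore has mean squared error at most $3R^2N^2/K$.

If step 2 returns $0$, then $\|AA^\top/K-I\|_{\mathrm F}>3$. Since $\mathbb E\|AA^\top/K-I\|_{\mathrm F}^2=N(N+1)/K$, this has probability at most $N^2/K$. The squared error in that case is at most $R^2$. The total is at most $4R^2N^2/K=\zeta$. ∎

### 5.2 The algorithm

> **Algorithm 5.4** (PrivateOptimizer)
>
> **Input:** the oracle $V$ and the integer $L$. **Output:** $\hat z\in\mathbb R^N$.
>
> 1. Set $y\leftarrow0$ and $t\leftarrow1$.
> 2. For each phase $\ell=1,\dots,L$:
>    - (a) Set $y\leftarrow y+\mathcal N(0,L2^\ell I)$.
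>    - (b) For each of the $\ell+1$ step sizes $\tau=1,1,2,4,\dots,2^{\ell-1}$, in this order, set
>    $$z\leftarrow\text{MeanOptimizer}(y,t,\tau),\qquad y\leftarrow y+\tau z+\mathcal N(0,\tau I),\qquad t\leftarrow t+\tau.$$
> 3. Return $\hat z=y/t$.

**Lemma 5.5.** *Algorithm 5.4 is $\rho$-zCDP.*

*Proof.* Suppose the algorithm also reveals every matrix $A$ and every value of $y$. The matrices and the noise in step (a) are independent of the input. Given all that was revealed earlier, the vector $\tau z$ has sensitivity $4\theta\sqrt\tau$ by Lemma 5.3. By Fact 4.1, each update in step (b) is therefore $8\theta^2$-zCDP. There are $L(L+3)/2\le L^2$ updates, and $8\theta^2L^2\le\rho$. This argument uses nothing about $V$ except its sensitivity. ∎

We now fix the input and set up the accuracy proof. The step sizes of phase $\ell$ sum to $2^\ell$. Let $m_\ell=2^{-\ell}\sum\tau z$ be the weighted average of the vectors $z$ computed in that phase, and let $m_0=0$. Let $b_\ell$ be the sum of all the noise vectors added to $y$ in phase $\ell$. Then $b_\ell\sim\mathcal N(0,(L+1)2^\ell I)$, and $b_\ell$ is independent of the earlier phases. Define
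$$Q(x)=-\theta\operatorname{loss}(x),\qquad B_\ell(x)=\langle b_\ell,x-m_{\ell-1}\rangle,\qquad\Pi_\ell(x)=2^{\ell-1}\|x-m_\ell\|^2,$$
and
$$F_\ell=Q+\sum_{i=1}^\ell B_i-\sum_{i=0}^\ell\Pi_i.$$
After phase $\ell$ the state is
$$y=\sum_{i=1}^\ell(b_i+2^im_i),\qquad t=\sum_{i=0}^\ell2^i.\tag{5.1}$$
Expanding the squares shows that $F_\ell(x)$ equals the current objective $\theta q_D(x)+\langle y,x\rangle-\frac t2\|x\|^2$, up to a term that does not depend on $x$.

The proof compares the price of the penalties with the noise gain. We measure them by
$$p_\ell=\mathsf M[F_\ell+\Pi_\ell]-\mathsf M[F_\ell],\qquad p=\max_{0\le\ell\le L}p_\ell,\qquad\omega=\max_{0\le\ell\le L}W_{F_\ell}(18L2^\ell).$$
These numbers are nonnegative. They are finite because $\mathcal X$ is compact and every $z$ has a finite second moment.

### 5.3 Bound on the price of a phase

The first lemma lets us start a phase. It says that an optimizer with little correlation to the noise has small variance.

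**Lemma 5.6.** *Let $f$ be a fixed continuous function on $\mathcal X$, and let $X$ maximize $f(x)+\langle g,x\rangle$. Then*
$$\mathbb E\|X-\mathbb EX\|^2\le\sqrt{2\pi}\;\mathbb E\langle g,X\rangle.$$

*Proof.* Let $X',X''$ be independent copies of $X$, independent of $g$. Let $Y$ be the one with the larger inner product with $g$. Given distinct $X'$ and $X''$, each is chosen with probability $1/2$, so $\mathbb Ef(Y)=\mathbb Ef(X)$. Moreover,
$$\mathbb E\langle g,Y\rangle=\tfrac12\,\mathbb E|\langle g,X'-X''\rangle|=\frac{\mathbb E\|X'-X''\|}{\sqrt{2\pi}}.$$
By optimality, $f(X)+\langle g,X\rangle\ge f(Y)+\langle g,Y\rangle$. Taking expectations gives $\mathbb E\|X'-X''\|\le\sqrt{2\pi}\,\mathbb E\langle g,X\rangle$. Since $\mathcal X$ has diameter at most $2$,
$$\mathbb E\|X-\mathbb EX\|^2=\tfrac12\,\mathbb E\|X'-X''\|^2\le\mathbb E\|X'-X''\|.\qquad∎$$

The next lemma is the doubling argument.

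**Lemma 5.7.** $p\le2\omega+R^2$.

*Proof.* Since $0\le\Pi_0\le R^2/2$, we have $p_0\le R^2/2$. Now fix a phase $\ell\ge1$ and write
$$F=F_{\ell-1},\qquad W=W_F,\qquad T=2^\ell,\qquad v_*=LT,\qquad\beta=\frac{\omega}{2LT}.$$
We have $W(9v_*)=W_{F_{\ell-1}}(18L2^{\ell-1})\le\omega$. By Fact 4.2, $W$ is $\beta$-Lipschitz on $[v_*,4v_*]$.

*Notation within the phase.* Number the steps $j=0,\dots,\ell$. Step $j$ has size $\tau_j$ and computes the vector $z_j$. Put $\tau_{\ell+1}=T$ and $s_j=\sum_{i<j}\tau_i$. Then $s_0=0$, $\tau_0=1$, and $s_j=\tau_j=2^{j-1}$ for $1\le j\le\ell+1$.

Let $u_j=s_j^{-1}\sum_{i<j}\tau_iz_i$ for $j\ge1$, and let $u_0=0$. Let $a_j$ be the noise added to $y$ in this phase before step $j$, including the noise of step (a). Thus $a_j\sim\mathcal N(0,(v_*+s_j)I)$, and $a_j$ is independent of $F$. Note that $u_{\ell+1}=m_\ell$ and $a_{\ell+1}=b_\ell$.

For the analysis only, let $(\xi_\tau)_{\tau\ge0}$ be a standard Brownian motion in $\mathbb R^N$, independent of the algorithm. For $0\le j\le\ell+1$, define
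$$U_j(x)=F(x)+\langle a_j+\xi_{\tau_j},x\rangle,\qquad G_j(x)=U_j(x)-\frac{s_j}2\|x-u_j\|^2,$$
and
$$\Delta_j=\mathsf M[U_j]-\mathsf M[G_j].$$
In particular $\Delta_0=0$. The vector $a_j+\xi_{\tau_j}$ is Gaussian and independent of $F$, with variance $v_*+s_j+\tau_j=v_*+2^j$ per coordinate. Hence
$$\mathsf M[U_j]=\mathsf M[F]+W(v_*+2^j).\tag{5.2}$$
All of these variances lie in $[v_*,4v_*]$.

Let $X_j$ maximize $G_j$. Let $\mathcal S_j$ denote the algorithm's randomness before step $j$, and put
$$\bar z_j=\mathbb E[X_j\mid\mathcal S_j],\qquad\nu_j=\mathbb E\|X_j-\bar z_j\|^2.$$
Up to an additive constant, $G_j$ is the algorithm's objective before step $j$, perturbed by a Gaussian vector of variance $\tau_j$. Lemma 5.3 therefore gives $\mathbb E\|z_j-\bar z_j\|^2\le\zeta$ for $j\le\ell$. Given $\mathcal S_j$, the vectors $X_j$ and $z_j$ are independent, so
$$\mathbb E\|X_j-z_j\|^2\le\nu_j+\zeta.\tag{5.3}$$

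*One step.* The difference $U_{j+1}-U_j$ is a linear function whose coefficient vector is centered and independent of $X_j$. Thus $\mathbb E(U_{j+1}-U_j)(X_j)=0$. By convexity of the squared norm,
$$s_{j+1}\|x-u_{j+1}\|^2\le s_j\|x-u_j\|^2+\tau_j\|x-z_j\|^2.$$
Apply (4.1) with $G=G_j$ and $H=G_{j+1}-G_j$, and use (5.3). This gives
$$\mathsf M[G_{j+1}]\ge\mathsf M[G_j]-\frac{\tau_j}2(\nu_j+\zeta).$$
By (5.2), $\mathsf M[U_{j+1}]\le\mathsf M[U_j]+2^j\beta$. Therefore
$$\Delta_{j+1}\le\Delta_j+\frac{\tau_j}2(\nu_j+\zeta)+2^j\beta.\tag{5.4}$$

*The first step.* Here $G_0=U_0$. By (4.1) with $H=\langle\xi_1,\cdot\rangle$,
$$\mathbb E\langle\xi_1,X_0\rangle\le\mathsf M\big[F+\langle a_0+2\xi_1,\cdot\rangle\big]-\mathsf M[U_0]=W(v_*+4)-W(v_*+1)\le3\beta.$$
Lemma 5.6, applied conditionally on $\mathcal S_0$, gives $\nu_0\le3\sqrt{2\pi}\,\beta\le8\beta$. By (5.4), $\Delta_1\le5\beta+\zeta/2$.

*The later steps.* Let $1\le j\le\ell$. The vector $u_j$ is determined by $\mathcal S_j$, so $\nu_j\le\mathbb E\|X_j-u_j\|^2$. Using $\tau_j=s_j$, and then (4.1) with $G=G_j$ and $H=U_j-G_j$, we get
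$$\frac{\tau_j}2\,\nu_j\le\frac{s_j}2\,\mathbb E\|X_j-u_j\|^2\le\Delta_j.$$
Substituting this into (5.4) and dividing by $2^j$ gives
$$\frac{\Delta_{j+1}}{2^j}\le\frac{\Delta_j}{2^{j-1}}+\beta+\frac\zeta4.$$
Sum over $j=1,\dots,\ell$. Since $\ell+5\le2L$, we obtain
$$\Delta_{\ell+1}\le T\big((\ell+5)\beta+\ell\zeta\big)\le\omega+R^2.\tag{5.5}$$

*Removing the auxiliary noise.* We have $F_\ell+\Pi_\ell=F+B_\ell$. By (5.2) and the monotonicity of $W$,
$$\mathsf M[F_\ell+\Pi_\ell]=\mathsf M[F]+W(v_*+T)\le\mathsf M[U_{\ell+1}].$$
Also $G_{\ell+1}=F_\ell+\langle\xi_T,\cdot\rangle+\langle b_\ell,m_{\ell-1}\rangle$, and the last term has mean zero. Hence
$$\mathsf M[G_{\ell+1}]=\mathsf M[F_\ell]+W_{F_\ell}(T)\le\mathsf M[F_\ell]+\omega.$$
These two bounds give $p_\ell\le\Delta_{\ell+1}+\omega$, and (5.5) completes the proof. ∎

### 5.4 Bound on the noise gain

We next bound $\omega$ in terms of $p$. This is where the dimension enters. Define the nonnegative function
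$$H_\ell(x)=\frac\theta2\operatorname{loss}(x)+\frac12\sum_{i=0}^\ell\Pi_i(x).$$
It measures both the loss of $x$ and its distance from the centers $m_i$.

**Lemma 5.8.** *For every $0\le\ell\le L$,*
$$\mathsf M[F_\ell+H_\ell]-\mathsf M[F_\ell]\le8L^2d+2Lp.\tag{5.6}$$
*Moreover, $\omega\le p/4+145Ld$.*

*Proof.* Since $\mathsf M[Q]=0$, we have $\mathsf M[F_0]=-p_0$. Noise gains are nonnegative, so for $i\ge1$,
$$\mathsf M[F_i]=\mathsf M[F_{i-1}+B_i]-p_i\ge\mathsf M[F_{i-1}]-p_i.$$
Thus $\mathsf M[F_\ell]\ge-(L+1)p\ge-2Lp$.

Next, because $Q\le0$ and $\Pi_\ell\ge0$,
$$F_\ell+H_\ell=\frac Q2+\sum_{i=1}^\ell B_i-\frac12\sum_{i=0}^\ell\Pi_i\le\sum_{i=1}^\ell\Big(\frac Q{2L}+B_i-\frac12\Pi_{i-1}\Big).$$
The vector $b_i$ is independent of $m_{i-1}$. We may therefore apply (4.2) to the $i$-th summand with
$$c=m_{i-1},\qquad v=(L+1)2^i,\qquad a=2^{i-2},\qquad\lambda=\frac\theta{2L}.$$
Here $v/a\le8L$ and $\lambda\ge8L\eta$, so each summand has expected maximum at most $8Ld$. Subadditivity gives $\mathsf M[F_\ell+H_\ell]\le8L^2d$, which proves (5.6).

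For the second claim, let $v=18L2^\ell$ and write
$$F_\ell(x)+\sqrt v\,\langle g,x-m_\ell\rangle=J_1(x)+J_2(x),$$
where
$$J_1=F_\ell+\frac{\Pi_\ell}8-\frac Q{32L},\qquad J_2=\frac Q{32L}+\sqrt v\,\langle g,\cdot-m_\ell\rangle-\frac{\Pi_\ell}8.$$
Apply (4.2) to $J_2$ with $a=2^\ell/8$. Then $v/a=144L$ and $\lambda=\theta/(32L)=144L\eta$, so $\mathsf M[J_2]\le144Ld$.

Since $-Q\le2H_\ell$, the function $J_1$ is bounded by a convex combination:
$$J_1\le\Big(1-\frac18-\frac1{16L}\Big)F_\ell+\frac18(F_\ell+\Pi_\ell)+\frac1{16L}(F_\ell+H_\ell).$$
By subadditivity and (5.6),
$$\mathsf M[J_1]-\mathsf M[F_\ell]\le\frac p8+\frac{8L^2d+2Lp}{16L}=\frac p4+\frac{Ld}2.$$
Adding the two estimates gives $W_{F_\ell}(v)\le p/4+145Ld$. ∎

### 5.5 Proof of Theorem 5.1

Lemmas 5.7 and 5.8 give $p\le p/2+290Ld+R^2$. Since $p$ is finite, it follows that $p\le580Ld+2R^2$.

Let $x^*$ maximize $F_L$. By (4.1) and (5.6),
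$$\mathbb EH_L(x^*)\le1168L^2d+4LR^2.\tag{5.7}$$
Keeping only the loss term of $H_L$, we get
$$\mathbb E\operatorname{loss}(x^*)\le\frac{2336L^2d+8LR^2}\theta\le\frac{d+R^2}\eta.\tag{5.8}$$

At the end of the algorithm, $t=\sum_{i=0}^L2^i\ge2^L$. By (5.1) and convexity,
$$\|\hat z-x^*\|^2\le\frac2t\sum_{i=0}^L2^i\|m_i-x^*\|^2+\frac2{t^2}\Big\|\sum_{i=1}^Lb_i\Big\|^2.$$
The first term is at most $8H_L(x^*)/t$. The second has expectation at most $2N(L+1)/t$. Using (5.7) and $d\le N/2$, we obtain
$$\mathbb E\|\hat z-x^*\|^2\le5000\,L^2N\,2^{-L}.\tag{5.9}$$

It remains to choose the parameters. Given $\mathcal X$ in the unit ball, run Algorithm 5.4 on $\alpha\mathcal X$, so that $R=\alpha$, and divide the output by $\alpha$. The oracle for the rescaled problem is $\mathrm{Val}_D(\alpha y,\alpha^2t)$. Let $L\ge5$ be the least integer with $5000L^2N2^{-L}\le\alpha^4$. Then $L=O(\log(N/\alpha))$, and the number of oracle calls is at most $L^2(K+1)=\operatorname{poly}(N/\alpha)$.

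Privacy is Lemma 5.5. Inequalities (5.8) and (5.9) give the two accuracy claims with $\eta=\sqrt\rho/(13824L^3)$. The bound $(\dim_\eta+\alpha)/\eta$ only increases when $\eta$ decreases, so the claims also hold for the value of $\eta$ in the statement. ∎

## 6 Solving discrete problems under differential privacy

### 6.1 Subsets of the cube

*Proof of Theorem 1.3.* Let $\mathcal X=\mathcal F/\sqrt N$. For $x\in\{0,1\}^N$,
$$\Big\langle y,\frac x{\sqrt N}\Big\rangle-\frac t2\Big\|\frac x{\sqrt N}\Big\|^2=\Big\langle\frac y{\sqrt N}-\frac t{2N}\mathbf 1,\;x\Big\rangle.$$
So one call to the oracle of Definition 1.1 computes $\mathrm{Val}_D$.

Apply Theorem 5.1 with $\alpha=1/(30N)$ and $\rho=\varepsilon^2/(9\log(1/\delta))$, and let $\eta_0$ be the resulting value of $\eta$. Return the point $\hat x\in\{0,1\}^N$ nearest to $\sqrt N\hat z$. By Fact 4.1, this algorithm is $(\varepsilon,\delta)$-private.

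We have $\hat x=\sqrt Nx^*\in\mathcal F$ unless $\|\hat z-x^*\|^2\ge1/(4N)$. By Markov's inequality, the latter event has probability at most $4N\alpha^2\le0.005$. By Markov's inequality and Fact 4.4, with probability at least $0.995$,
$$\operatorname{loss}(x^*)\le\frac{200\,(\log Z_{\eta_0}+1/N)}{\eta_0}.$$
Since $Z_\eta$ is nonincreasing in $\eta$, the claimed bound holds for every $\eta\le\eta_0/200$. The second bound of the theorem follows from $Z_\eta\le|\mathcal F|$ when $|\mathcal F|\ge2$, and is trivial otherwise. ∎

### 6.2 Linear optimization

*Proof of Corollary 1.4.* Under either notion of adjacency, $\langle w,x\rangle$ has sensitivity one. Its value oracle is linear optimization with weights $w+y$. The first part therefore follows from Theorem 1.3.

The second part is a standard reconstruction argument. Let $S\subseteq[N]$ be a largest set of coordinates shattered by $\mathcal F$, and let $k=|S|$. Sauer's lemma [Sau72] gives $|\mathcal F|\le(N+1)^k$.

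Put $h=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Draw $s\in\{\pm1\}^S$ uniformly, and set $w_i=hs_i$ on $S$ and $w_i=0$ elsewhere. Call a coordinate $i\in S$ *wrong* if the output has $\hat x_i\ne(1+s_i)/2$, and let $Y$ count the wrong coordinates. Because $S$ is shattered, a feasible output has loss exactly $hY$. The assumed accuracy therefore gives
$$\mathbb EY\le\frac Eh+\frac k{100}.$$

Let $\pi_i$ be the probability that $i$ is wrong. Flipping $s_i$ changes $w$ by $2h$ in $\ell_1$, and it turns a correct value of $\hat x_i$ into a wrong one. Group privacy, averaged over $s$, gives
$$1-\pi_i\le e^2\pi_i+2he^2\delta\le e^2\pi_i+\tfrac12.$$
Hence $\pi_i\ge1/17$ and $\mathbb EY\ge k/17$. Combining the two bounds on $\mathbb EY$,
$$E\ge\frac{hk}{21}\ge\frac{\log|\mathcal F|}{42\,\varepsilon\log(N+1)}.\qquad∎$$

### 6.3 Learning

*Proof of Corollary 1.5.* We may assume $|\mathcal H|\ge2$. Identify each hypothesis with its restriction to the separator set $\{e_1,\dots,e_N\}$. This embeds $\mathcal H$ in $\{0,1\}^N$. Let $q_D$ be minus the number of mistakes on the sample $D$, which has sensitivity one.

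To answer a value query $y$, add one weighted example to $D$ for each $i$. If $y_i\ge0$, add $(e_i,1)$ with weight $y_i$, and otherwise add $(e_i,0)$ with weight $-y_i$. Minimizing the weighted number of mistakes is then the same as maximizing $q_D(x)+\langle y,x\rangle$. Run the algorithm of Theorem 1.3. One more call, on the examples $(e_i,\hat x_i)$ alone, converts its output into a hypothesis.

Suppose the sample has size $m$. With probability $0.99$, the excess empirical error is
$$O\Big(\frac{\log|\mathcal H|\,\log^3N\sqrt{\log(1/\delta)}}{\varepsilon m}\Big).$$
By Hoeffding's inequality and a union bound, with probability $0.99$ every hypothesis has empirical error within $O(\sqrt{\log|\mathcal H|/m})$ of its true error. The stated sample size makes both quantities at most $\gamma/3$. ∎

## A Deferred proofs

*Proof of Fact 4.2.* Let $\psi(\sigma)=W_G(\sigma^2)$ for $\sigma\ge0$. This function is convex, since it is an expected maximum of affine functions of $\sigma$. It satisfies $\psi(0)=0$, and $\psi\ge0$ by (4.1). Hence it is nondecreasing.

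By convexity, the slope of $\psi$ on $[\sqrt{v_*},2\sqrt{v_*}]$ is at most
$$\frac{\psi(3\sqrt{v_*})-\psi(2\sqrt{v_*})}{\sqrt{v_*}}\le\frac{W_G(9v_*)}{\sqrt{v_*}}.$$
The claim follows from $\sqrt{v'}-\sqrt v\le(v'-v)/(2\sqrt{v_*})$. ∎

*Proof of Fact 4.4.* Taking $c$ to be an optimizer of $q_D$ and evaluating at $x=c$ shows that $\dim_\eta\ge0$. For the upper bounds, fix $c$ and $s$ and let
$$Y_x=\sqrt s\,\langle g,x-c\rangle-\tfrac s2\|x-c\|^2.$$
Completing the square gives $Y_x\le\|g\|^2/2$, so $\dim_\eta\le N/2$.

We have $\mathbb Ee^{Y_x}=1$ for each $x$. If $\mathcal X$ is finite, Jensen's inequality gives
$$\mathbb E\max_x\{Y_x-\eta\operatorname{loss}(x)\}\le\log\sum_xe^{-\eta\operatorname{loss}(x)}\,\mathbb Ee^{Y_x}=\log Z_\eta.$$

Finally, suppose $\mathcal X$ consists of matrices of rank at most $r$, and view $g$ as an $n\times n$ matrix. Let $c'$ be a point of $\mathcal X$ nearest to $c$. For every $x\in\mathcal X$, we have $\|x-c'\|\le2\|x-c\|$, and $x-c'$ has rank at most $2r$. Therefore
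$$Y_x-\sqrt s\,\langle g,c'-c\rangle\le\sqrt{2rs}\,\|g\|_{\mathrm{op}}\|x-c'\|-\tfrac s8\|x-c'\|^2\le4r\|g\|_{\mathrm{op}}^2.$$
The term $\sqrt s\,\langle g,c'-c\rangle$ does not depend on $x$ and has mean zero. Since $\mathbb E\|g\|_{\mathrm{op}}^2=O(n)$, we conclude that $\dim_\eta=O(nr)$. ∎
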